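# The Persistent Homology of Distance Functions in Normed Spaces: Dimension Reduction without Johnson–Lindenstrauss

Claude

*Autonomous unpublished manuscript*

**Abstract**

The persistent homology of the distance to $n$ Euclidean points approximately survives random projection into $O(\log n)$ dimensions, so its long bars occur only in degree $O(\log n)$. The Johnson–Lindenstrauss lemma behind this fact is false in $\ell_1$ and in $\ell_p$ for $p>2$. We prove that the logarithmic bound on the degree nevertheless holds in $\ell_p$ for every $1\le p<\infty$. For $p\le 2$ we construct a function on $O(\log n/\varepsilon^2)$-dimensional space that has the same barcode up to a factor $1+\varepsilon$, and we obtain a polynomial-time approximation scheme for the barcode in all degrees. For general Banach spaces we prove a dichotomy. If the space has nontrivial Rademacher type, then long bars have degree $O(\log^2 n)$ in every equivalent norm. If it does not, then some equivalent norm admits exponentially many long bars in a degree linear in $n$.

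## 1 Introduction

How many dimensions does the shape of $n$ points really have? In Euclidean space, Sheehy [27] showed that a random projection into $O(\log n/\varepsilon^2)$ dimensions changes the persistent homology of the distance to the points by a factor of at most $1+\varepsilon$. He also drew a consequence that makes no mention of projections: above degree $O(\log n/\varepsilon^2)$, every bar is short, whatever the ambient dimension.

Much high-dimensional data is not Euclidean. Histograms and binary vectors are compared in $\ell_1$, and matrices are compared in Schatten norms. There both steps of Sheehy's argument fail. First, pairwise distances cannot be preserved in logarithmic dimension. This was proved by Brinkman and Charikar [9] for $\ell_1$, by Naor, Pisier, and Schechtman [20] for the nuclear norm, and by Naor and Ren [21] for $\ell_p$ with $p>2$. Second, pairwise distances no longer determine the radii of enclosing balls, and it is these radii that determine the barcode.

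In this paper we show that the topological conclusion holds far more widely than the metric one, and we find its exact boundary up to renorming. Call a bar *$\varepsilon$-long* if its death time exceeds $1+\varepsilon$ times its birth time. We prove the following bounds, whose constants do not depend on the ambient dimension.

| Space | Largest degree of an $\varepsilon$-long bar for $n$ points |
|---|---|
| $\ell_p$ and $L_p$, $1\le p<\infty$ | $O_p(\varepsilon^{-\max(p,2)}\log n)$ |
| Any equivalent norm on $L_p$ or the Schatten class $S_p$, $1<p<\infty$ | $O_\varepsilon(\log n)$ |
| Any space of nontrivial type, and the nuclear norm | $O_\varepsilon(\log^2 n)$ |
| A suitable equivalent norm on any space of trivial type | at least $\lfloor n/3\rfloor-1$ |

Order $\log n$ is optimal in every infinite-dimensional space. For $1\le p\le2$ we also prove an actual projection theorem. We project the points at random and add one explicit correction term to the squared Euclidean distance. The resulting function approximates the barcode of the $\ell_p$ distance, and the same correction works for every $k$th nearest neighbor distance. It follows that the whole barcode can be approximated in polynomial time. To our knowledge, for $p\neq2$ and small $\varepsilon$, no dimension-free sublinear bound on the degree was known.

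These results connect two lines of research. The first is dimension reduction for persistence. Lotz [17] extended Sheehy's theorem to sets of small Gaussian width, Arya, Boissonnat, Dutta, and Lotz [4] to the $k$-distance, and Boissonnat and Dutta [8] to Gaussian kernels. All of this work takes place in Hilbert space. At the other extreme, McCabe [18], using complexes studied by Adamaszek [1], showed that Rips filtrations of general metrics can have exponentially many long bars. The same is therefore true of distance functions in $\ell_\infty$. Balitskiy, Coskunuzer, and Mémoli [5] bound lifespans in Banach spaces by widths of the data, rather than by the number of points.

The second line is dimension-free convexity, which begins with Maurey's sampling lemma [23]. Closest to our dichotomy is Ivanov's theorem [16] that an approximate Helly theorem holds exactly in the spaces whose dual has nontrivial type. Sampling functionals, as we do in Lemma 12, is a technique from that line of work. A Helly theorem for balls does not suffice for our purpose, since balls in $\ell_\infty$ have Helly number two. Our additional ingredient is Morse theory on the simplex of probability measures on the points. A small multiple of the entropy changes a function on this simplex very little, but it removes almost all negative directions from a well-behaved Hessian.

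## 2 Background

**Distance functions** Throughout, $X$ is a real Banach space with norm $\|\cdot\|$, and $|\cdot|$ denotes a Hilbert norm. We fix $0<\varepsilon<1$ and a set $P=\{x_1,\dots,x_n\}\subset X$ with $n\ge2$. The $k$th smallest of the numbers $\|x-x_i\|$ is $\mathrm d_P^k(x)$, and $\mathrm d_P=\mathrm d_P^1$. For nonempty $\sigma\subseteq[n]$, put
$$\mathrm{rad}(\sigma)=\inf_{x\in X}\max_{i\in\sigma}\|x-x_i\|.$$
The *Čech complex* is $\mathcal C_\alpha=\{\sigma:\mathrm{rad}(\sigma)<\alpha\}$. Statements about $L_p$ include $\ell_p$ and $\ell_p^D$.

**Filtrations and persistent homology** Homology has coefficients in a fixed field. We write $\mathrm{Pers}(f)$ for the barcode of the filtration $\{f<\alpha\}$. One barcode is a *$c$-approximation* of another if their bottleneck distance on the logarithmic scale is at most $\log c$. By stability [10], this holds whenever the persistence modules are multiplicatively $c$-interleaved.

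We define $\deg_X(n,\varepsilon)$ to be the largest degree in which $\mathrm{Pers}(\mathrm d_P)$ has an $\varepsilon$-long bar, over all sets $P\subset X$ of at most $n$ points.

**Nerves** Let $f_1,\dots,f_n$ be continuous nonnegative functions on a normed space, with convex strict sublevel sets. In their nerve filtration, $\sigma$ has *entry time* $\inf_x\max_{i\in\sigma}f_i(x)$. This filtration has the same persistent homology as $\min_if_i$ [11]. In particular, $\mathrm{Pers}(\mathrm d_P)$ is the barcode of $\{\mathcal C_\alpha\}$.

By the multicover nerve theorem [26, 7], the $k$th smallest of the $f_i$ has the persistent homology of the order complex of those simplices of the nerve that have at least $k$ vertices. So if two families have entry times within a factor $c$ of each other, their $k$th smallest functions have $c$-approximate barcodes for every $k$.

**Random projection** We need a projection that also accounts for points outside $P$.

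**Definition 1.** Let $P\subset X=L_p$ with $1\le p\le2$. An *$\varepsilon$-terminal projection* of $P$ is a list $Q=(y_1,\dots,y_n)$ in $\mathbb R^d$ such that for every $x\in X$ there is a $z\in\mathbb R^d$ with
$$\|x-x_i\|^p\le|z-y_i|^2\le(1+\varepsilon)\|x-x_i\|^p\qquad\text{for all }i.\tag{1}$$

**Lemma 2.** *An $\varepsilon$-terminal projection exists with $d=O(\log n/\varepsilon^2)$. It can be found with high probability from the pairwise distances of $P$.*

*Proof.* By Schoenberg's theorem [25], there is a map $\varphi$ from $L_p$ into a Hilbert space with $|\varphi(x)-\varphi(x')|^2=\|x-x'\|^p$. Narayanan and Nelson [22] proved that for any $n$ points $w_i$ of a Euclidean space there is a map $f$ into $\mathbb R^d$, with $d=O(\log n/\varepsilon^2)$, such that
$$|w-w_i|^2\le|f(w)-f(w_i)|^2\le(1+\varepsilon)|w-w_i|^2$$
for every $i$ and *every* $w$. The points $f(w_i)$ come from a scaled random projection, padded with a zero coordinate. Their theorem applies in Hilbert space, because every $w$ has the same distances to the $w_i$ as some point of $\mathrm{span}(w_i)\oplus\mathbb R$. Take $w_i=\varphi(x_i)$, $y_i=f(w_i)$, and $z=f(\varphi(x))$. The $w_i$ are determined up to isometry by their pairwise distances. □

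**Type** A Banach space has *type* $s\in(1,2]$ with constant $T\geq1$ if
$$\mathbb E\Big\|\sum_j\pm g_j\Big\|\le T\Big(\sum_j\|g_j\|^s\Big)^{1/s}$$
for all finite sequences, where the signs are uniform and independent. It has *nontrivial type* if this holds for some $s>1$, a property that is unchanged by passing to an equivalent norm. By symmetrization, a sum of $m$ independent mean-zero vectors in the unit ball then has expected norm at most $2Tm^{1/s}$.

We use two classical facts [14, Chapter 13]. A space has nontrivial type if and only if its dual does. A space of trivial type contains, for every $N$, vectors $e_1,\dots,e_N$ of norm at most 1 with
$$\Big\|\sum_j a_je_j\Big\|\ge\tfrac12\sum_j|a_j|\qquad\text{for all }a\in\mathbb R^N.\tag{2}$$

**Interpolation** For $0<\theta\le1$, say that $X$ has *property $(H_\theta)$* with constant $K\geq 1$ if, for any $g_1,\dots,g_n$ in the unit ball of $X^*$, there are $u_1,\dots,u_n$ in the unit ball of a Hilbert space with
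$$\Big\|\sum_iv_ig_i\Big\|\le K\,\|v\|_1^{1-\theta}\,\Big|\sum_iv_iu_i\Big|^\theta\qquad\text{for all }v\in\mathbb R^n.\tag{3}$$
Passing to an equivalent norm only changes $K$. Inequality (3) is all that we need from the theory of $\theta$-Hilbertian spaces [24].

**Lemma 3.** *Let $1<p<\infty$ and $q=p/(p-1)$. Then $L_p$ and $S_p$ have property $(H_\theta)$ with $K=2$ and $2/\theta=\max(p,q)$.*

*Proof.* The case $p=2$ is trivial. Otherwise the dual space is a real subspace of a complex interpolation space $[Y,H]_\theta$. Here $H$ is $L_2$ or $S_2$, and $Y$ is the corresponding space with exponent $1$ if $q<2$ and $\infty$ if $q>2$.

Write $g_j=f_j(\theta)$, where $f_j$ is an admissible analytic function on the strip with boundary norms at most 2. Calderón's inequality [6, Lemma 4.3.2] gives probability measures $\mu_0,\mu_1$ on $\mathbb R$ such that every admissible $f$ satisfies
$$\|f(\theta)\|\le\Big(\int\|f(\mathrm it)\|_Y\,d\mu_0\Big)^{1-\theta}\Big(\int|f(1+\mathrm it)|\,d\mu_1\Big)^{\theta}.$$
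Apply this to $f=\sum_jv_jf_j$. By Cauchy–Schwarz, (3) holds with $u_j=\frac12f_j(1+\mathrm i\,\cdot)\in L_2(\mu_1;H)$. □

**What pairwise distances give** In every norm, $\mathrm{rad}(\sigma)$ lies between half the diameter of $\sigma$ and its diameter. So pairwise distances determine the barcode up to a factor 2. They do not determine it up to $1+\varepsilon$. In $\ell_1$, four standard basis vectors and the four even vertices of $\{0,1\}^3$ are isometric sets, but their radii are $1$ and $3/2$.

## 3 The Main Results

Section 3.1 treats $1\le p\le2$ by random projection. The rest of the argument uses no projection. Section 3.2 bounds the degree of long bars in terms of the Hessian of a smooth approximation to the median cost, and Section 3.3 constructs such approximations. Section 3.4 collects the main theorems and proves the lower bounds.

### 3.1 Enclosing Balls in $L_p$ under Random Projection

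Let $1\le p\le2$, and let $Q$ be an $\varepsilon$-terminal projection of $P\subset X=L_p$. A point of $\mathbb R^d$ may be a better center for some of the $y_i$ than any point of $X$ is for the corresponding $x_i$. We charge it for this advantage by defining
$$h(z)=\max\Big\{0,\ \inf_{x\in X}\max_j\big(\|x-x_j\|^p-|z-y_j|^2\big)\Big\},\qquad F_i(z)=|z-y_i|^2+h(z).$$

**Lemma 4.** *Each $F_i$ is convex. For every $\sigma$, the number $\rho(\sigma)=\inf_z\max_{i\in\sigma}F_i(z)$ satisfies*
$$\mathrm{rad}(\sigma)^p\le\rho(\sigma)\le(1+\varepsilon)\,\mathrm{rad}(\sigma)^p.$$

*Proof.* We have
$$F_i(z)=\max\Big\{|z-y_i|^2,\ \inf_x\max_j\big(\|x-x_j\|^p+|z-y_i|^2-|z-y_j|^2\big)\Big\}.\tag{4}$$
The difference of squares is affine in $z$. So the inner maximum is jointly convex in $(x,z)$, and its infimum over $x$ is a finite convex function of $z$. This proves convexity.

Given $z$ and $\tau>0$, the definition of $h$ provides an $x$ with $\|x-x_i\|^p\le F_i(z)+\tau$ for all $i$. This gives the lower bound. Given $x$, the point $z$ from (1) has $h(z)=0$, so $F_i(z)\le(1+\varepsilon)\|x-x_i\|^p$ for all $i$. This gives the upper bound. □

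**Theorem 5.** *Let $1\le p\le2$ and $P\subset L_p$, and let $Q\subset\mathbb R^d$ be an $\varepsilon$-terminal projection of $P$. For every $1\le k\le n$, the barcode of*
$$z\mapsto\big(\mathrm d_Q^k(z)^2+h(z)\big)^{1/p}\qquad(z\in\mathbb R^d)$$
*is a $(1+\varepsilon)$-approximation of $\mathrm{Pers}(\mathrm d_P^k)$. Moreover, $\mathrm{Pers}(\mathrm d_P^k)$ has no $\varepsilon$-long bar in degree $d$ or higher.*

*Proof.* The displayed function is the $k$th smallest of the $F_i^{1/p}$. By Lemma 4, these functions have convex sublevel sets, and their nerve filtration $\{\mathcal N_\alpha\}$ satisfies
$$\mathcal C_\alpha\subseteq\mathcal N_{(1+\varepsilon)\alpha}\subseteq\mathcal C_{(1+\varepsilon)\alpha}.$$
The multicover nerve theorem gives the first claim. It also shows that the map on the homology of the sublevel sets of $\mathrm d^k_P$ from $\alpha$ to $(1+\varepsilon)\alpha$ factors through the homology of an open subset of $\mathbb R^d$. That homology vanishes in degree $d$ and higher. □

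**Remark 6.** For $p=2$, Kirszbraun's extension theorem gives $h=0$, and Theorem 5 becomes the unweighted case of Sheehy's theorem.

We turn this into an algorithm by cutting $\mathbb R^d$ into cubes, as Choudhary, Kerber, and Raghvendra [12] do for Euclidean balls. A preliminary step is needed to make the function Lipschitz.

**Theorem 7.** *Fix a rational $p\in[1,2]$ and a finite coefficient field. Given $n$ rational points in $\ell_p^D$ and any $k$, a randomized algorithm computes, with high probability, a $(1+\varepsilon)$-approximation of $\mathrm{Pers}(\mathrm d_P^k)$ in all degrees. Its running time is $n^{O(\varepsilon^{-2}\log(2/\varepsilon))}$ times a polynomial in the input length.*

*Proof.* It suffices to reach a factor $1+O(\varepsilon)$. Compute $Q$ by Lemma 2. Its points need only be accurate to a small multiple of $\varepsilon$ times their minimum separation. Indeed, moving each $z$ in (1) along with its nearest $y_i$ and rescaling restores (1) with $O(\varepsilon)$ in place of $\varepsilon$.

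*A Lipschitz function.* Put
$$\psi_i(z)=\inf_{z'}\max\big\{F_i(z')^{1/2},\ |z-z'|/\varepsilon\big\}.$$
This function is $(1/\varepsilon)$-Lipschitz and at most $F_i^{1/2}$. The set $\{\psi_i<r\}$ is the open $\varepsilon r$-neighborhood of $\{F_i<r^2\}$, so it is convex and lies within $2r$ of $y_i$. By (4), $\psi_i(z)^2$ is the value of an explicit convex program in $(x,z')$, in which $x$ may be confined to the bounding box of $P$. It can therefore be evaluated to any required precision by the ellipsoid method [15].

Suppose that $\psi_i(z)<r$ for all $i\in\sigma$, and choose points $z_i'$ witnessing this. Let $z'$ be the one at which $h$ is smallest. Then for all $i\in\sigma$,
$$F_i(z')^{1/2}\le\big((|z_i'-y_i|+2\varepsilon r)^2+h(z_i')\big)^{1/2}<(1+2\varepsilon)r.$$
So the entry times of the $\psi_i$ are within a factor $1+2\varepsilon$ of $\rho(\sigma)^{1/2}$. Let $\psi$ be the $k$th smallest of the $\psi_i$. It is enough to approximate $\mathrm{Pers}(\psi)$ and raise all endpoints to the power $2/p$.

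*Cubes.* Let $r_j=(1+\varepsilon)^j$ and $T_j=\{\psi<r_j\}$. Take the coarsest dyadic grid whose cubes have diameter at most $\varepsilon^2r_j/2$. Evaluate $\psi$ at their centers with error below $\varepsilon r_j/4$. Let $Z_j$ be the union of the closed cubes whose computed value is below $(1+\varepsilon/2)r_j$. On each cube, $\psi$ differs from its central value by at most $\varepsilon r_j/4$, so
$$T_j\subseteq Z_j\subseteq T_{j+1}.$$
Only cubes within $4r_j$ of $Q$ have to be examined. A ball of radius $R$ has volume at most $(CR/\sqrt d)^d$, so there are $n(2/\varepsilon)^{O(d)}$ such cubes and faces of cubes.

For $i<j$, rounding coordinates down to the coarser grid defines a cubical chain map from $Z_i$ to $Z_j$, in which collapsed cells go to zero. Both this map and the inclusion carry each cell into the smallest coarse cell containing it. By the acyclic carrier lemma they agree on homology. Thus every map $H_*(Z_i)\to H_*(Z_j)$ can be computed by linear algebra.

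*Scales.* Let $M_j$ be the image of $H_*(Z_j)\to H_*(Z_{j+1})$. The maps $H_*(T_j)\to M_j\to H_*(T_{j+2})$ form a $(1+O(\varepsilon))$-interleaving. If the nerve does not change between $r_j$ and $r_{j+2}$, then $H_*(Z_j)\to H_*(T_{j+1})$ is onto and $H_*(T_{j+1})\to H_*(Z_{j+1})$ is one-to-one. In that case $M_j$ is naturally isomorphic to $H_*(T_{j+1})$.

Every positive entry time is within a constant factor of one of the numbers $\|x_a-x_b\|^{p/2}$. So $M_j\to M_{j+1}$ is an isomorphism outside a known set of $O(n^2/\varepsilon)$ indices. The ranks of the maps between these indices and their neighbors determine the barcode of $M$. □

### 3.2 Entropy and the Morse Index

We return to a general norm. In Sections 3.2 and 3.3 we assume that $X$ is finite-dimensional, though no bound will depend on its dimension.

Let $\Delta\subset\mathbb R^n$ be the simplex of probability vectors, with faces $\Delta_\sigma$. We identify $\mathcal C_\alpha$ with the corresponding union of faces. The *median cost* is
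$$V(\lambda)=\min_{x\in X}\sum_i\lambda_i\|x-x_i\|\qquad(\lambda\in\Delta).$$
The minimum may be taken over a fixed large ball, so $V$ is continuous and concave. The minimax theorem gives
$$\mathrm{rad}(\sigma)=\max_{\lambda\in\Delta_\sigma}V(\lambda).\tag{5}$$
In particular, $\mathcal C_\alpha\subseteq\{V<\alpha\}$. Adams, Mémoli, Moy, and Wang [2] studied filtrations of measures by such costs and their relation to Čech complexes. We need only the following simple form of that relation.

**Lemma 8.** *If $\beta>0$ is not the radius of any $\sigma$, then $\{V<\beta\}$ retracts onto $\mathcal C_\beta$.*

*Proof.* Treat the faces $\sigma\notin\mathcal C_\beta$ in order of decreasing dimension. By (5) and continuity, the relative interior of $\Delta_\sigma$ contains a point $\nu$ with $V(\nu)>\beta$. Project $\Delta_\sigma\cap\{V<\beta\}$ radially from $\nu$ to the boundary of $\Delta_\sigma$. A point lies between $\nu$ and its image, so by concavity the image still has $V<\beta$. This map fixes the boundary of $\Delta_\sigma$ and extends by the identity to the other remaining faces. The composition of these maps is the required retraction. □

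We work at scale 1, which loses nothing because $P$ can be rescaled.

**Definition 9.** A *$(\delta,A)$-smoothing* of $V$ is a smooth function $W:\mathbb R^n\to\mathbb R$ with the following two properties.

1. On $\Delta$ we have $(1-\delta)V\le W\le\max(V,1)$.
2. For each $\lambda\in\Delta$ with $V(\lambda)\le2$, there are a vector $a$ and a symmetric matrix $\Gamma$ with all $|\Gamma_{ij}|\le A$ such that
$$\nabla^2W(\lambda)(v,v)\ge-v^\top\Gamma v\qquad\text{whenever }\sum_iv_i=\sum_ia_iv_i=0.$$

The smoothing is *semidefinite* if $\Gamma$ can always be chosen positive semidefinite.

The next lemma bounds homotopy dimension through the Morse index, in the manner of Andreotti and Frankel [3].

**Lemma 10.** *Let $\delta=\varepsilon/5$, and suppose that $V$ has a $(\delta,A)$-smoothing. Then the inclusion $\mathcal C_1\subseteq\mathcal C_{1+\varepsilon}$ factors, up to homotopy, through a CW complex of dimension at most*
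$$1+\Big(\frac{A\log n}{\delta}\Big)^2.$$
*If the smoothing is semidefinite, the dimension is at most $1+A\log n/\delta$.*

*Proof.* On the relative interior $\Delta^\circ$ of $\Delta$, consider
$$G(\lambda)=W(\lambda)+t\sum_i\lambda_i\log(n\lambda_i)-\kappa\sum_i\log\lambda_i+\sum_iw_i\lambda_i,\qquad t=\frac{\delta}{\log n},$$
where $\kappa>0$ and $w\in[0,\delta]^n$. The three added terms are nonnegative, and the entropy term is at most $\delta$. The term with $\kappa$ makes all sublevel sets $\{G\le s\}$ compact.

We choose the parameters as follows. The maximum of $V$ on $\mathcal C_1$ is less than 1. So a small homothety toward the barycenter gives a map $\iota:\mathcal C_1\to\Delta^\circ$ that is homotopic to the inclusion within $\{V<1\}$. Take $\kappa$ so small that its term is less than $\delta$ on $\iota(\mathcal C_1)$. Then choose $w$ so that $G$ is a Morse function, which is possible by Sard's theorem. Now $G<1+3\delta$ on $\iota(\mathcal C_1)$. Choose a regular value $s<1+3\delta$ such that $M=\{G\le s\}$ contains $\iota(\mathcal C_1)$.

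On $M$ we have
$$V\le\frac{1+3\delta}{1-\delta}<1+\varepsilon<2.$$
Choose $\beta$ strictly between $(1+3\delta)/(1-\delta)$ and $1+\varepsilon$, and different from every radius. With the retraction of Lemma 8, the composite
$$\mathcal C_1\xrightarrow{\ \iota\ }M\subseteq\{V<\beta\}\longrightarrow\mathcal C_\beta\subseteq\mathcal C_{1+\varepsilon}$$
is homotopic to the inclusion. The space $M$ has the homotopy type of a CW complex with one $r$-cell for each critical point of index $r$ in $M$ [19, §3]. It remains to bound the index.

Let $\lambda\in M$ be a critical point of index $r$, with $a$ and $\Gamma$ as in Definition 9. The Hessian of $G$ is negative definite on a subspace of dimension at least $r-1$ whose vectors satisfy $\sum v_i=\sum a_iv_i=0$. The term with $\kappa$ is convex, so every nonzero $v$ in this subspace satisfies
$$v^\top\Gamma v>t\sum_i\frac{v_i^2}{\lambda_i}.$$
Substitute $v_i=\sqrt{\lambda_i}\,\tilde v_i$. It follows that the matrix $\tilde\Gamma_{ij}=\sqrt{\lambda_i\lambda_j}\,\Gamma_{ij}$ has at least $r-1$ eigenvalues greater than $t$. Hence
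$$(r-1)t^2\le\sum_{i,j}\lambda_i\lambda_j\Gamma_{ij}^2\le A^2.$$
If $\Gamma$ is positive semidefinite, taking the trace instead gives $(r-1)t\le\sum_i\lambda_i\Gamma_{ii}\le A$. □

### 3.3 Smoothing the Median Cost

Our smoothings start from the optimality condition for a median. Fix $\nu\in\Delta$ and a point $x_\nu$ attaining $V(\nu)$. By the sum rule for subdifferentials, there are $g_1,\dots,g_n\in X^*$ with
$$\|g_i\|\le1,\qquad g_i(x_\nu-x_i)=\|x_\nu-x_i\|,\qquad\sum_i\nu_ig_i=0.\tag{6}$$
Put $L_\nu(\lambda)=\sum_i\lambda_i\|x_\nu-x_i\|$ and $\bar g_\nu(\lambda)=\sum_i\lambda_ig_i$. If $x$ attains $V(\lambda)$, the triangle inequality gives
$$\|x-x_\nu\|\le V(\lambda)+L_\nu(\lambda)\le2L_\nu(\lambda).\tag{7}$$
Also $V(\lambda)\ge\sum_i\lambda_ig_i(x-x_i)=L_\nu(\lambda)+\bar g_\nu(\lambda)(x-x_\nu)$. Therefore
$$V(\lambda)\ge L_\nu(\lambda)\big(1-2\|\bar g_\nu(\lambda)\|\big)\qquad\text{for all }\lambda\in\Delta.\tag{8}$$

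The first smoothing is the Bernstein polynomial of $V$. For a list $R$ of indices, let $\mathrm{cost}(R)=\min_x\sum_{i\in R}\|x-x_i\|$, and put
$$V_m(\lambda)=\frac1m\sum_{i_1,\dots,i_m}\lambda_{i_1}\cdots\lambda_{i_m}\,\mathrm{cost}(i_1,\dots,i_m).$$
This is the expected median cost of a sample of size $m$ from $\lambda$. Using the median of $\lambda$ for every sample shows that $V_m\le V$ on $\Delta$.

**Lemma 11.** *In any normed space, if $m\ge6$ and $V_m\ge(1-\delta)V$ on $\Delta$, then $V_m$ is a $(\delta,16m)$-smoothing.*

*Proof.* We have $\partial_i\partial_jV_m(\lambda)=(m-1)\,\mathbb E\,\mathrm{cost}(i,j,R)$, where $R$ is a sample of size $m-2$ from $\lambda$. Fix $R$, let $x_R$ attain $\mathrm{cost}(R)$, and put $b_i=\|x_R-x_i\|$. Let $x$ attain $\mathrm{cost}(i,j,R)$, and put $\tau=\|x-x_R\|$. Then
$$\mathrm{cost}(R)+b_i+b_j\ \ge\ \mathrm{cost}(i,j,R)\ \ge\ b_i+b_j-2\tau+\max\{\mathrm{cost}(R),\,(m-2)\tau-\mathrm{cost}(R)\}.$$
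The second term of the maximum gives $(m-4)\tau\le2\,\mathrm{cost}(R)$. The first term then gives
$$0\le E_{ij}(R):=\mathrm{cost}(R)+b_i+b_j-\mathrm{cost}(i,j,R)\le2\tau\le\frac{4\,\mathrm{cost}(R)}{m-4}.$$
Let $\Gamma_{ij}=(m-1)\,\mathbb E\,E_{ij}(R)$. When $\sum v_i=0$, the terms $\mathrm{cost}(R)+b_i+b_j$ contribute nothing to the quadratic form, so $\nabla^2V_m(v,v)=-v^\top\Gamma v$. Finally, $\mathbb E\,\mathrm{cost}(R)\le(m-2)V(\lambda)$. Hence $0\le\Gamma_{ij}\le8mV(\lambda)$, which is at most $16m$ when $V(\lambda)\le2$. □

**Lemma 12.** *If $X^*$ has type $s$ with constant $T$, then $V_m\ge(1-6Tm^{1/s-1})V$. If $X$ is the space of real matrices of any given size with the nuclear norm, then $V_m\ge(1-3m^{-1/3})V$.*

*Proof.* Fix $\nu$ and the functionals (6). Draw $i_1,\dots,i_m$ independently from $\nu$. Let $\mu$ be their empirical measure and $\bar g=\frac1m\sum_jg_{i_j}$. Then $V_m(\nu)=\mathbb EV(\mu)$ and $\mathbb EL_\nu(\mu)=V(\nu)$.

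In the first case, symmetry and independence give
$$\mathbb E\big[L_\nu(\mu)\|\bar g\|\big]=\mathbb E\big[\|x_\nu-x_{i_1}\|\,\|\bar g\|\big]\le\frac{V(\nu)}m\Big(1+\mathbb E\Big\|\sum_{j\ge2}g_{i_j}\Big\|\Big)\le3Tm^{1/s-1}V(\nu).$$
Taking expectations in (8) finishes this case.

For the nuclear norm, translate so that $x_\nu=0$ and change the signs of the $g_i$. They are then matrices of operator norm at most 1, with mean zero and $\mathrm{tr}(g_i^\top x_i)=\|x_i\|$. This equality forces $g_i^\top$ to send each left singular vector of $x_i$ with nonzero singular value to the matching right singular vector. So $N_i=g_i^\top x_i$ is positive semidefinite with trace $\|x_i\|$.

Let $\eta=m^{-1/3}$, and let $\Pi$ project onto the eigenvectors of $\bar g^\top\bar g$ with eigenvalue at most $\eta^2$. Then $\bar g\Pi$ has operator norm at most $\eta$, and $I-\Pi\preceq\eta^{-2}\bar g^\top\bar g$. The matrices $(g_{i_j}-\bar g)\Pi$ sum to zero and have operator norm at most $1+\eta$. Pairing them with $x_{i_j}-x$, where $x$ is a median of the sample, gives
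$$(1+\eta)\,\mathrm{cost}(i_1,\dots,i_m)\ge\sum_j\Big((1-\eta)\|x_{i_j}\|-\eta^{-2}\,\mathrm{tr}(\bar g^\top\bar g\,N_{i_j})\Big).$$
Conditional on $i_j$, every cross term of $\bar g^\top\bar g$ has an independent factor of mean zero. Hence $\mathbb E[\bar g^\top\bar g\mid i_j]\preceq I/m$. Since $\eta^{-2}/m=\eta$, we obtain $(1+\eta)V_m(\nu)\ge(1-2\eta)V(\nu)$, which implies the claim. □

The matrix $\Gamma$ in Lemma 11 need not be semidefinite, and this costs a logarithm. To avoid the loss, we approximate $V$ from below near each point separately and take a smoothed maximum of the approximations. A maximum adds only positive curvature, so the number of local approximations does not matter.

**Lemma 13.** *If $X$ has property $(H_\theta)$ with constant $K$ and $0<\delta<1$, then $V$ has a semidefinite $(\delta,A)$-smoothing with $A=104\,\delta\,(12K/\delta)^{2/\theta}$.*

*Proof.* Put $\gamma=\delta/6$ and $A_0=\gamma(2K/\gamma)^{2/\theta}$, so that $A=624A_0$. For every $\tau\ge0$ we have $2K\tau^\theta\le\gamma+A_0\tau^2$. The first term suffices when $\tau\le(\gamma/2K)^{1/\theta}$, and the second suffices otherwise.

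*Local approximations.* For $\nu\in\Delta$, apply (3) to the functionals (6), and write $U_\nu v=\sum_iv_iu_i$. Since $\bar g_\nu(\nu)=0$, every $\lambda\in\Delta$ satisfies
$$\|\bar g_\nu(\lambda)\|\le2K|U_\nu(\lambda-\nu)|^\theta\le\Phi_\nu(\lambda):=\gamma+A_0|U_\nu(\lambda-\nu)|^2.$$
Define the cubic polynomial $B_\nu=L_\nu\,(1-4\Phi_\nu)$. By (8), $B_\nu\le V$ on $\Delta$. Also $B_\nu(\nu)=(1-4\gamma)V(\nu)$. By compactness of $\{V\ge1\}$, there is a finite set $S\subset\Delta$ such that
$$(1-5\gamma)V\le\max\Big\{1,\max_{\nu\in S}B_\nu\Big\}\le\max(V,1)\qquad\text{on }\Delta.$$

*Gluing.* We use the regularized maximum [13, §I.5]. Let $\mathcal M(z)=\mathbb E\max_j(z_j-\xi_j)$, where the $\xi_j$ are independent and have a smooth density supported in $[0,\gamma]$. This function is smooth and convex, and it lies between $\max z-\gamma$ and $\max z$. Its $j$th partial derivative is the probability that $j$ attains the maximum. So the partial derivatives are nonnegative and sum to 1, and the $j$th one vanishes when $z_j<\max z-\gamma$.

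Let $W=\mathcal M(1,(B_\nu)_{\nu\in S})$. The maximum of the arguments is at least 1, so $W\ge(1-\gamma)(1-5\gamma)V\ge(1-\delta)V$. Thus the first condition of Definition 9 holds. By convexity of $\mathcal M$,
$$\nabla^2W\succeq\sum_{\nu\in S}\partial_\nu\mathcal M\cdot\nabla^2B_\nu.\tag{9}$$

*The Hessian.* Fix $\lambda$ with $V(\lambda)\le2$. Let $x$ attain $V(\lambda)$, and put $a_i=\|x-x_i\|$. Consider a $\nu$ whose coefficient in (9) is nonzero. Then $B_\nu(\lambda)\ge1-\gamma>0$, so $\Phi_\nu(\lambda)<1/4$. By (8), $L_\nu(\lambda)\le2V(\lambda)\le4$, and then (7) gives $\|x-x_\nu\|\le6$. So the numbers $c_i=\|x_\nu-x_i\|-a_i$ satisfy $|c_i|\le6$.

If $a\cdot v=0$, then $L_\nu(v)=c\cdot v$. Using $|U_\nu(\lambda-\nu)|\le2$, we get
$$\begin{aligned}\nabla^2B_\nu(\lambda)(v,v)&=-16A_0\,(c\cdot v)\,\langle U_\nu(\lambda-\nu),U_\nu v\rangle-8A_0L_\nu(\lambda)\,|U_\nu v|^2\\&\ge-\big(16A_0(c\cdot v)^2+48A_0|U_\nu v|^2\big).\end{aligned}$$
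The form in parentheses is positive semidefinite, and its entries are at most $(16\cdot36+48)A_0=A$ in absolute value. The vector $a$ does not depend on $\nu$. Combining these forms with the coefficients in (9) therefore gives the required $\Gamma$. □

### 3.4 Persistent Homology in High Degrees

**Theorem 14.** *Let $n\geq2$ and $0<\varepsilon<1$.*

1. *If $X$ has property $(H_\theta)$ with constant $K$, then*
$$\deg_X(n,\varepsilon)\le1+104\,(60K/\varepsilon)^{2/\theta}\log n.$$
*This applies to every equivalent norm on $L_p$ or $S_p$ for $1<p<\infty$.*
2. *For every $1\le p<\infty$, $\ \deg_{L_p}(n,\varepsilon)=O_p(\varepsilon^{-\max(p,2)}\log n)$.*
3. *If $X^*$ has type $s>1$ with constant $T$, then $\deg_X(n,\varepsilon)=O_{s,T}(\varepsilon^{-2-2s/(s-1)}\log^2n)$.*
4. *For the nuclear norm on matrices of any size, $\deg_X(n,\varepsilon)=O(\varepsilon^{-8}\log^2n)$.*

*Proof.* It suffices to show, for every $\alpha>0$, that $H_r(\mathcal C_\alpha)\to H_r(\mathcal C_{(1+\varepsilon)\alpha})$ is zero when $r$ exceeds the stated bound. Rescale so that $\alpha=1$.

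If $X$ is infinite-dimensional, replace it by the span of $P$ and of one point witnessing $\mathrm{rad}(\sigma)<1$ for each $\sigma\in\mathcal C_1$. This leaves $\mathcal C_1$ unchanged and can only shrink $\mathcal C_{1+\varepsilon}$. By the Hahn–Banach theorem, property $(H_\theta)$ and the type of the dual pass to subspaces with the same constants.

Now put $\delta=\varepsilon/5$ and apply Lemma 10. Part 1 follows from Lemmas 13 and 3. Parts 3 and 4 follow from Lemmas 11 and 12, with $m=\lceil(6T/\delta)^{s/(s-1)}\rceil$ and $m=\lceil(3/\delta)^3\rceil$ respectively. Part 2 follows from part 1 and Lemma 3 when $p\ge2$, and from Theorem 5 and Lemma 2 when $p\le2$. □

If $r=\deg_X(n,\varepsilon)$, the bars of degree at most $r$ form a $(1+\varepsilon)$-approximation of the whole barcode. They are determined by the $(r+1)$-skeleton of the Čech filtration, and there are at most $n^{r+1}$ of them. So in all these spaces, quasi-polynomially many of the $2^n-1$ simplices suffice.

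A standard example shows that the logarithm cannot be removed.

**Proposition 15.** *If $X$ is infinite-dimensional, then $\deg_X(n,\varepsilon)\ge\lfloor\log_{11}n\rfloor-1$.*

*Proof.* Let $r\ge1$, let $E\subset X$ be a subspace of dimension $r+1$, and let $\Sigma$ be its unit sphere. Let $P$ be a maximal subset of $\Sigma$ with pairwise distances at least $1/5$. Then $\Sigma\subset\{\mathrm d_P<1/5\}$, and $P$ has at most $11^{r+1}$ points by a volume comparison.

On $\{\mathrm d_P<1/2\}$, take a partition of unity $(\chi_i)$ subordinate to the balls of radius $1/2$ about the $x_i$, and put $\Psi(x)=\sum_i\chi_i(x)x_i$. Then $\|\Psi(x)-x\|<1/2<\|x\|$. So $\Psi$ maps into $E\setminus\{0\}$, and on $\Sigma$ it is homotopic to the inclusion along segments. Hence the class of $\Sigma$ is nonzero in $H_r(\{\mathrm d_P<1/2\})$. This gives a bar in degree $r$ whose death is more than twice its birth. □

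We can now say exactly when high-degree persistence is negligible in every equivalent norm.

**Theorem 16.** *Let $X$ be a Banach space.*

1. *If $X$ has nontrivial type, then for every equivalent norm and every fixed $\varepsilon$, the $\varepsilon$-long bars of $n$ points have degree $O(\log^2n)$, and their number is at most $\exp(O(\log^3n))$.*
2. *Otherwise, $X$ has an equivalent norm in which, for every $m\ge2$, some set of $3m$ points has $2^m$ bars in degree $m-1$ whose death is at least twice their birth.*

*Proof.* Part 1 follows from Theorem 14, because the dual of every renorming has nontrivial type.

For part 2, let $\mathcal K_m$ be the complex on $m$ groups of three vertices whose simplices contain at most one vertex from each group. It is a join of $m$ three-point sets, so $H_{m-1}(\mathcal K_m)$ has dimension $2^m$. We shall realize every $\mathcal K_m$ as a Čech complex.

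We choose vectors and functionals in stages $m=2,3,\dots$. At stage $m$, let $Z$ be the span of all earlier vectors. Take finitely many functionals $\phi$ of norm 1 with $\max_\phi|\phi(z)|\ge\|z\|/2$ on $Z$. Let $Y$ be the common kernel of these and of all earlier functionals. For $y\in Y$ and $z\in Z$ we have $\|y+z\|\ge\|z\|/2$, and therefore $\|y\|\le3\|y+z\|$.

The subspace $Y$ has finite codimension, so it also has trivial type. Choose vectors in its unit ball satisfying (2), namely one vector $e_v$ for each vertex $v$ and one vector $e_F$ for each facet $F$ of $\mathcal K_m$. Any assignment of values in $[-1,1]$ to these vectors extends, by the Hahn–Banach theorem, to a functional of norm at most 6 that vanishes on $Z$. For each pair $u\ne v$ in a common group, choose such a functional $g$ with
$$g(e_u)=1,\qquad g(e_v)=-1,\qquad g(e_F)=\begin{cases}1&u\in F,\\-1&v\in F,\\0&\text{otherwise,}\end{cases}$$
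and with $g(e_w)=0$ for the other vertices $w$. This is consistent because no facet contains both $u$ and $v$. The stage is now complete. By construction, each $g$ vanishes on the vectors of all other stages.

For $0<\eta\le1/2$, define the equivalent norm
$$\|x\|'=\max\Big\{\frac{1-\eta}{1+\eta}\,\|x\|,\ \sup_g|g(x)|\Big\},$$
where $g$ ranges over the chosen functionals of all stages. If $w\in F$, then $\|e_w-\eta e_F\|\le1+\eta$, and each $|g(e_w-\eta e_F)|$ equals $0$, $\eta$, or $1-\eta$. Hence $\|e_w-\eta e_F\|'\le1-\eta$. If $u\ne v$ lie in a common group, then $\|e_u-e_v\|'\ge2$.

Let $P$ consist of the $3m$ vectors $e_v$ of stage $m$. In the new norm, simplices of $\mathcal K_m$ have radius at most $1-\eta$, and all other subsets have radius at least 1. So $\mathcal C_\alpha=\mathcal K_m$ for $1-\eta<\alpha\le1$. Taking $\eta=1/2$ finishes the proof. □

**Remark 17.** In $\ell_1$, we may take all the vectors $e_v,e_F$ to be distinct basis vectors and all the functionals $g$ to have norm 1. Then $\|\cdot\|'$ is within a factor $(1+\eta)/(1-\eta)$ of the usual norm. So norms arbitrarily close to that of $\ell_1$ have bars of ratio at least $1/(1-\eta)$ in linear degree, although $\ell_1$ itself satisfies the logarithmic bound. This is why Theorem 16 must speak of all equivalent norms.

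## 4 Discussion

We have shown that the distance to $n$ points in $\ell_p$ has long bars only up to degree $\Theta(\log n)$, for every finite $p$. Up to renorming, the spaces in which high-degree persistence is negligible are exactly those of nontrivial type. The proof suggests an explanation that is independent of the Johnson–Lindenstrauss lemma. By Lemmas 10 and 11, long bars have polylogarithmic degree in any norm whose median cost can be estimated from a sample of bounded size.

**What is being reduced** These results do not conflict with the lower bounds for metric dimension reduction. Theorem 5 replaces the $\ell_p$ distance by a function on $\mathbb R^d$, and in general that function is not the distance to a point set in any norm. Lemma 10 gives less still, namely a low-dimensional complex through which the topology must pass. Neither gives a low-dimensional embedding of the metric, and persistent homology does not require one.

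**Open Problems** Our bounds for general spaces of nontrivial type, and for the nuclear norm, leave a gap between $\log n$ and $\log^2n$. A semidefinite smoothing with $A$ independent of $n$ would close it. We have also made no attempt to optimize the dependence on $\varepsilon$.

For $p>2$ we obtain the optimal order of the degree, but only a quasi-polynomial bound on the number of long bars. We do not know whether Theorem 7 extends to these spaces, or whether their $k$th nearest neighbor distances satisfy a logarithmic degree bound that is uniform in $k$.

Finally, $\ell_1$ and the nuclear norm show that an individual norm of trivial type can behave well. It would be interesting to characterize these norms.
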